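# The Algorithmic Limit of Low-Bit Post-Training Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantization (PTQ) rounds each row of a weight matrix onto a finite grid while keeping a Hessian-weighted reconstruction error small. We determine how small stable algorithms can make this error after a random rotation. For every bit-width, scale and limiting Hessian spectrum, the answer is the value of a one-dimensional stochastic control problem. A new rounding algorithm attains this value, to any fixed accuracy, with the same order of cost as GPTQ. The guarantee holds for arbitrary weights after a Haar rotation, and for Gaussian weights after a randomized Hadamard transform. Conversely, for Gaussian weights and Haar rotations in dimension $d$, no centered algorithm that is $o(\sqrt{d/\log d})$-Lipschitz in the weights does better, even with unlimited preprocessing of the Hessian. GPTQ obeys the same lower bound and can be far from it. For nearly isotropic Hessians it realizes at most half of the possible gain over round-to-nearest, whereas our algorithm realizes all of it. For Hessians of rank $\rho d$, its error at its best scale exceeds ours by a factor of order at least $1/\rho$.

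## 1 Introduction

Large language models are often stored with two to four bits per weight, and the conversion is usually done after training. Post-training quantization treats one row of a weight matrix at a time. It chooses a scale, and then looks for a point of the scaled grid that is close to the row in the metric defined by calibration activations. A standard pipeline first applies a random rotation (Chee et al., 2023; Tseng et al., 2024). It then rounds with GPTQ (Frantar et al., 2022), which passes each rounding error on to the coordinates not yet rounded.

Von Berg et al. (2026) studied how the error depends on the scale. For Gaussian weights and round-to-nearest (RTN), they proved convergence to a scalar curve that does not depend on the Hessian. They left open the case of trained weights and of error compensation, where the spectrum matters. Behind these problems lies a more basic one: on a given low-bit grid, how much can error compensation achieve, and does GPTQ achieve it?

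We answer this for algorithms that are stable in the weights. If the weights are revealed gradually, the conditional mean of an algorithm's output is a martingale that ends on the grid. Our main observation is that the least error per unit time depends on only two statistics of this martingale: the second moment and the variance of the speeds of its coordinates. Optimizing the speeds gives both a lower bound and an algorithm that meets it.

**Paper Roadmap.** Section 2 discusses earlier work and Section 3 describes the setting. Section 4 states the main theorems and analyzes the resulting error landscape. Section 5 lists what remains open. All proofs are in the appendix.

**Contributions.**

1. **An optimal rounding algorithm.** We define a limiting error $\mathcal E^*(s)$ and attain it with $O(d^2)$ operations per row (Theorem 1). The result accounts for clipping, singular Hessians and trained weights.
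2. **A matching lower bound.** No stable algorithm beats $\mathcal E^*(s)$, whatever computation it performs on the Hessian (Theorem 2). GPTQ does not beat it either (Theorem 3).
3. **Spectrum, scale and the gap to GPTQ.** The RTN curve equals $\mathcal E^*$ only for a flat spectrum. We compute the first correction to it, and show that for low-rank Hessians both GPTQ and the Gaussian-optimal scale lose unbounded factors (Proposition 1).

## 2 Related Work

**Error compensation.** On an unbounded grid, GPTQ is optimal among linear feedback schemes (Chee et al., 2023) and coincides with Babai's algorithm (Chen et al., 2026). Zhang et al. (2025) bound its error when the alphabet is large enough. Its high-rate behavior with entropy coding is analyzed by Ordentlich and Polyanskiy (2026) and Lifar et al. (2026). Li (2026) finds the exact high-rate limit after a Haar rotation and notes that fixed-rate formats lie outside that theory. Harbuzova et al. (2026) construct near-optimal random codebooks, without an efficient encoder. We keep the finite scalar grid and optimize over the rounding algorithm. Rounding by a random walk comes from discrepancy theory (Lovett and Meka, 2015; Chee et al., 2025). Using the null space to shrink the range of the weights is the idea of MagR (Zhang et al., 2024).

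**Algorithmic thresholds.** Incremental algorithms for spin glasses, and their description by control problems, are due to Subag (2021), Montanari (2019) and El Alaoui et al. (2021). Matching lower bounds are known for Gaussian spin glasses (Huang and Sellke, 2025) and perceptrons (Huang et al., 2026). They concern algorithms with a bounded Lipschitz constant in the random disorder, and they use overlap gaps. We allow a general spectrum, a target vector, arbitrary dependence on the matrix and a Lipschitz constant close to $\sqrt d$. In exchange we require centered outputs.

The closest method is that of Jekel et al. (2024) for the Sherrington–Kirkpatrick model. We borrow from them the use of Gaussian steps shaped by a resolvent, and of freeness estimates that are uniform over diagonal matrices. Sandhu and Shi (2024) earlier bounded the performance of processes with high-entropy steps. The free energy of orthogonally invariant Ising models, a non-algorithmic question, is treated by OpenAI (2026).

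**Free probability.** The resolvent factorization behind our algorithm is Haagerup's (1997). That Hadamard matrices can imitate Haar matrices is known for moments (Anderson and Farrell, 2014) and for message passing (Dudeja et al., 2023).

## 3 Notation and Preliminaries

**Notation.** We write $\tau_d=d^{-1}\operatorname{tr}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\odot$ is the entrywise product. The variable $Z$ is standard Gaussian, with density $\varphi$. Constants $c,C>0$ do not depend on $d$. "With high probability" means with probability tending to one as $d\to\infty$.

**Post-training quantization.** For a bit-width $B\ge2$ and a scale $s>0$, let $M=2^{B-1}-1$ and $\mathcal A_s=s\{-M,\dots,M\}$. Let $\Pi_s$ round each coordinate to the nearest point of $\mathcal A_s$. Given activations $X$ and a row $\vartheta\in\mathbb R^d$, put
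$$H_0=\frac{XX^\top}{\tau_d(XX^\top)},\qquad H=R^\top H_0R,\qquad w=R^\top\vartheta,$$
where $R$ is an independent random orthogonal matrix. It is either *Haar* or *randomized Hadamard*. The latter means a uniform signed permutation matrix times an orthogonal matrix with entries $\pm d^{-1/2}$, that is, Hadamard incoherence processing after a shuffle of the input channels.

An algorithm maps $H$, $w$ and a standard Gaussian seed $\omega$ to a point $q\in\mathcal A_s^d$. Its error is
$$\mathcal L(q)=d^{-1}(q-w)^\top H(q-w).$$
For RTN and standard Gaussian weights, this converges to $\mathcal E^\infty(s)=\mathbb E(Z-\Pi_s(Z))^2$ (von Berg et al., 2026).

GPTQ with damping $\gamma\ge0$ factors $(H+\gamma I)^{-1}=L\Delta L^\top$, with $L$ unit lower triangular and $\Delta$ diagonal. For $i=1,\dots,d$ it sets
$$z_i=w_i+\sum_{j<i}L_{ij}(q_j-z_j),\qquad q_i=\Pi_s(z_i).$$

**Definition 1.** A sequence of algorithms is *stable* if for every $\delta>0$ there are maps $f(H,w,\omega)\in[-Ms,Ms]^d$ such that:

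- $\limsup_d d^{-1}\mathbb E\|q-f\|^2\le\delta$;
- for every $H$, the map $f(H,\cdot,\cdot)$ is $\Lambda_d$-Lipschitz, where $\Lambda_d=o(\sqrt{d/\log d})$;
- $\mathbb E[f\mid H]=0$.

For centered Gaussian weights, the last condition holds whenever $f$ is odd in $(w,\omega)$. RTN is then stable. So are $c\log d$ steps of an iteration built from odd Lipschitz maps and bounded matrices, provided $c$ is small and the last iterate is within $o(\sqrt d)$ of the grid. The matrices may be arbitrary functions of $H$.

## 4 Theoretical Results

We fix $B$ and $s$ and let $d\to\infty$. Let $(\lambda_i,x_i)$ be the eigenpairs of $H_0$. We assume (H1), and one of (H2) and (H2′).

- **(H1)** The measures $d^{-1}\sum_i\delta_{\lambda_i}$ converge weakly to a compactly supported law $\mu$, and $\max_i\operatorname{dist}(\lambda_i,\operatorname{supp}\mu)\to0$.
- **(H2)** The row $\vartheta$ is deterministic, and $d^{-1}\sum_i\langle\vartheta,x_i\rangle^2\delta_{\lambda_i}$ converges weakly to a finite measure $\nu$.
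- **(H2′)** $\vartheta\sim\mathcal N(0,\alpha(H_0)^2)$ for a continuous function $\alpha>0$. In this case we set $\nu=\alpha^2\mu$.

The law $\mu$ has mean one, and $\lambda_-=\min\operatorname{supp}\mu$ may be zero. Any sequence of rows with $\|\vartheta\|^2=O(d)$ satisfies (H2) along a subsequence. Thus (H2) permits large individual weights and any alignment with the Hessian.

For $y>-\lambda_-$ and $0\le u\le v$, define
$$G(y)=\int\frac{\mu(d\lambda)}{\lambda+y},\qquad \psi(y)=\int\frac{\lambda y}{\lambda+y}\,\nu(d\lambda),$$
$$F(v,u)=\sup_{y>-\lambda_-}\Big\{\psi(y)+\frac u{G(y)}-vy\Big\}.\tag{1}$$

**Definition 2.** A *control* is a nonnegative, progressively measurable, square-integrable process $(\sigma_t)_{0\le t\le1}$ on a filtered space carrying a Brownian motion $(Z_t)$. With $Y_t=\int_0^t\sigma\,dZ$, set
$$\mathcal J(\sigma)=\int_0^1F\big(\mathbb E\sigma_t^2,\operatorname{Var}\sigma_t\big)\,dt,\qquad \mathcal E^*(s)=\inf\big\{\mathcal J(\sigma):Y_1\in\mathcal A_s\text{ a.s.}\big\}.$$

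The spectrum enters only through the running cost, and the grid only through the terminal constraint.

### 4.1 Convergence to the limit

Our first result says that $\mathcal E^*(s)$ can be reached efficiently.

**Theorem 1.** *Assume (H1). Suppose that $R$ is Haar and (H2) or (H2′) holds, or that $R$ is randomized Hadamard and (H2′) holds. For every $\varepsilon>0$ there is an algorithm with*
$$\limsup_{d\to\infty}\mathbb E\,\mathcal L(q)\le\mathcal E^*(s)+\varepsilon.$$
*It uses one eigendecomposition of $H$ and then $O(d^2)$ operations per row. Under (H2′) it is stable.*

The proof is in Appendix A.2. After a discretization of the spectrum, we have $w\approx\Theta g$, where $\Theta$ is a function of $H$ and $g$ is standard Gaussian. The algorithm then runs as follows. Its parameters $N,K,f_j,m_j,y_j,\kappa_j$ come from a near-optimal control and do not depend on $d$.

> **Algorithm 1.**
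>
> 1. Draw independent standard Gaussian vectors $\omega,\xi_1,\dots,\xi_N$. Put $g_j=N^{-1/2}g+\xi_j-N^{-1}\sum_l\xi_l$.
> 2. For $j=1,\dots,N$, compute $\sigma_j=f_j(\omega,\zeta_1,\dots,\zeta_{j-1})$ coordinatewise. Then compute $\zeta_j=T_jg_j$ by matrix–vector products, where
> $$P_j=\frac{(H+y_j)^{-1}}{G(y_j)}-I,\qquad Q_j=\frac{\operatorname{diag}(\sigma_j)}{m_j}-I,$$
> $$T_j=\kappa_j\sum_{k=0}^K(P_jQ_j)^k\,(H+y_j)^{-1}H\Theta.$$
> 3. Return $q=\Pi_s(x)$, where $x=N^{-1/2}\sum_j\sigma_j\odot\zeta_j$.

The $g_j$ are independent standard Gaussian vectors with $N^{-1/2}\sum_jg_j=g$. Each coordinate of $x$ follows the scalar control towards the grid. The matrices $T_j$ correlate the coordinates so that the error falls on the small eigenvalues of $H$.

The next theorem shows that no stable algorithm does better.

**Theorem 2.** *Assume (H1) and (H2′), and let $R$ be Haar. Every stable algorithm satisfies*
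$$\liminf_{d\to\infty}\mathbb E\,\mathcal L(q)\ge\mathcal E^*(s).$$

So in this setting $\mathcal E^*(s)$ is exactly the infimum of the asymptotic error over stable algorithms, and choosing the scale means minimizing $\mathcal E^*$. The proof is in Appendix A.3.

GPTQ makes $d$ discontinuous decisions in sequence, so Definition 1 does not apply to it directly. In Appendix A.4 we couple it with a stable algorithm.

**Theorem 3.** *Assume (H1), let $\vartheta\sim\mathcal N(0,I)$ and let $R$ be Haar. For every damping $\gamma\ge0$ with $\lambda_-+\gamma>0$, GPTQ satisfies $\liminf_d\mathbb E\,\mathcal L(q)\ge\mathcal E^*(s)$.*

### 4.2 Limiting function landscape

We now compare $\mathcal E^*$ with RTN, with GPTQ and with exhaustive search.

**Proposition 1.** *In the setting of Theorem 3, the following hold for every $B\ge2$ and $s>0$.*

*(i) We have $\lambda_-\mathcal E^\infty(s)\le\mathcal E^*(s)\le\mathcal E^\infty(s)$. Equality holds on the right if and only if $\mu=\delta_1$.*

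*(ii) Let $H_0=I+\varepsilon S_0$, where the spectrum of $S_0$ converges as in (H1) to a fixed law of mean $0$ and variance $1$. Put $\beta=\mathbb E[Z\,\Pi_s(Z)]>0$. As $\varepsilon\to0$,*
$$\mathcal E^*(s)=\mathcal E^\infty(s)\,(1-\beta\varepsilon^2)+o(\varepsilon^2).$$
*The upper and lower limits in $d$ of $\mathbb E\min_q\mathcal L(q)$ have the same expansion. In contrast, GPTQ satisfies*
$$\liminf_d\mathbb E\,\mathcal L(q)\ge\mathcal E^\infty(s)\,(1-\tfrac12\beta\varepsilon^2)-o(\varepsilon^2).$$

*(iii) Let $\mu=(1-\rho)\delta_0+\rho\delta_{1/\rho}$ with $0<\rho\le1/20$. If $Ms\le\sqrt\rho/4$, then $\mathcal E^*(s)\ge1/4$. If $Ms\ge5\sqrt\rho$, then for an absolute constant $c$,*
$$c\min\Big\{1,\frac{\rho s^2}{\log(1/\rho)}\Big\}\le\mathcal E^*(s)\le8\rho s^2.$$
*At every scale, GPTQ satisfies $\liminf_d\mathbb E\,\mathcal L(q)\ge\rho/(18M^2)$.*

By (ii), near isotropy Algorithm 1 obtains the full leading-order gain available to any algorithm, stable or not.

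By (iii), the scale $s=5\sqrt\rho/M$ gives error at most $200\rho^2/M^2$. GPTQ needs at least $\frac12\log_2(1/\rho)-O(1)$ extra bits per weight to match this. The minimizer of $\mathcal E^\infty$ exceeds $\sqrt2/(M+\frac12)$ (von Berg et al., 2026, Proposition 1). For small $\rho$, that scale therefore loses a factor of order at least $1/(\rho\log(1/\rho))$, even with the best stable rounding and at every bit-width.

## 5 Limitations and Future Work

We have identified the error landscape of optimal stable rounding on a finite grid and an algorithm that attains it.

We do not determine $\min_q\mathcal L(q)$ outside Proposition 1(ii), and it may be smaller than $\mathcal E^*$. Theorem 2 is not a lower bound for all polynomial-time algorithms. It also needs Haar rotations, since an algorithm might exploit the structure of a Hadamard matrix. Our statements about GPTQ concern a fixed column order, and (H1) excludes isolated spikes in the spectrum. Finally, the constants in Theorem 1 depend on the accuracy and the spectrum, and we report no experiments. Solving the control problem numerically on measured spectra is a natural next step.

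## Appendix A: Theory

### A.1 Known results

Free models below are von Neumann algebras with a faithful tracial state $\tau$.

- **(K1)** A function on $SO(d)$ that is $\Lambda$-Lipschitz for $\|\cdot\|_F$ differs from its median by more than $t$ with probability at most $2e^{-cdt^2/\Lambda^2}$ (Meckes, 2019). Conjugating a symmetric matrix by a Haar element of $SO(d)$ or of $O(d)$ gives the same law.
- **(K2)** Take two bounded sequences of deterministic symmetric matrices with limiting spectral laws, and conjugate one by a Haar matrix. Their mixed moments converge in probability to those of a free pair (Collins and Śniady, 2006).
- **(K3)** Let $\Omega$ be a normalized GOE matrix. Let $D$ be deterministic and diagonal, with finitely many fixed values, each of positive limiting frequency. For a polynomial $f$, the spectrum of $f(\Omega)+D$ lies with high probability in any fixed neighborhood of the spectrum of its free limit (Fan et al., 2021). By uniform approximation, the same holds for continuous $f$.
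- **(K4)** If $P,Q$ are free, self-adjoint and centered, then $PQ$ has spectral radius $\sqrt{\tau(P^2)\tau(Q^2)}$ (Haagerup and Larsen, 2000).
- **(K5)** A finite, lower semicontinuous convex function on a polyhedron is continuous (Rockafellar, 1970, Theorems 10.2 and 20.5).
- **(K6)** If two centered Gaussian vectors $x,x'$ have covariances that differ entrywise by at most $\eta$, Gaussian interpolation gives $|\mathbb E\Psi(x)-\mathbb E\Psi(x')|\le\frac\eta2\sup\sum_{k,l}|\partial_k\partial_l\Psi|$.

We also use the Gaussian Poincaré, Hanson–Wright and Hoeffding inequalities, and the fact that a Lipschitz scalar function acts on symmetric matrices as a Lipschitz map for $\|\cdot\|_F$. Lemmas 5–7, used throughout, are proved in Appendix A.6.

### A.2 Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. We prove the bound with $C\sqrt\varepsilon$ in place of $\varepsilon$, where $C$ does not depend on $\varepsilon$.

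**Step 1: a discrete control.** Write $C_b^2$ for the functions that are bounded together with their first two derivatives. In this step $\omega,\zeta_1,\zeta_2,\dots$ are independent standard Gaussian scalars. We claim that there are $N$ and positive even functions $f_j\in C_b^2$ such that $\sigma_j=f_j(\omega,\zeta_{<j})$ and $Y=N^{-1/2}\sum_{j\le N}\sigma_j\zeta_j$ satisfy
$$\mathbb E\operatorname{dist}(Y,\mathcal A_s)^2\le\varepsilon,\qquad \frac1N\sum_jF(v_j,u_j)\le\mathcal E^*(s)+\varepsilon.\tag{2}$$
Here $m_j=\mathbb E\sigma_j$, $v_j=\mathbb E\sigma_j^2$ and $u_j=v_j-m_j^2$.

Take a near-optimal control. Both $Y_1$ and $\mathcal J$ are continuous in $L^2$ (Lemma 5), so we may replace the control by an adapted step process on a uniform mesh. Its value on step $j$ can be sampled from its conditional law given its earlier values and the earlier normalized increments $\zeta_{<j}$. All the randomness needed for this can be extracted from $|\omega|$. Next replace $\zeta_{<j}$ by $\operatorname{sign}(\omega)\zeta_{<j}$. This makes the functions even, and it preserves both quantities in (2) because the grid is symmetric. Finally, approximate the functions in $L^2$ by positive even functions in $C_b^2$.

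Note that $N^{-1}\sum_jv_j=\mathbb EY^2\le(Ms+1)^2$.

**Step 2: a discrete spectrum.** Cut $\mathbb R$ into finitely many intervals $I_k$, at points that are not atoms of $\mu+\nu$. Do this so that $\mu(I_k)>0$ and $\bar I_k\cap\operatorname{supp}\mu$ has diameter at most $\varepsilon/2$. Under (H2′), require also that $\alpha$ varies by at most $\sqrt\varepsilon$ on that set. Slightly perturbed Voronoi cells of a fine net of $\operatorname{supp}\mu$ have these properties.

Let $E_k=\mathbf 1_{I_k}(H)$, and put
$$\tilde\lambda_k=\max(\bar I_k\cap\operatorname{supp}\mu)+\frac\varepsilon4,\qquad \alpha_k^2=\frac{\nu(I_k)}{\mu(I_k)}+\varepsilon,\qquad \tilde H=\sum_k\tilde\lambda_kE_k,\qquad \Theta=\sum_k\alpha_kE_k.$$
For large $d$ we have $H\preceq\tilde H$. Let $\tilde G,\tilde\psi,\tilde F$ be defined from $\tilde\mu=\sum_k\mu(I_k)\delta_{\tilde\lambda_k}$ and $\tilde\nu=\sum_k\alpha_k^2\mu(I_k)\delta_{\tilde\lambda_k}$.

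On $I_k\cap\operatorname{supp}\mu$ we have $\lambda\le\tilde\lambda_k\le\lambda+\varepsilon$. Hence $\tilde G(y)\ge G(y+\varepsilon)$. Since $\lambda y/(\lambda+y)=\lambda-\lambda^2/(\lambda+y)$, also $\tilde\psi(y)\le\psi(y+\varepsilon)+C\varepsilon$. Therefore
$$\tilde F(v,u)\le F(v,u)+C\varepsilon(1+v).\tag{3}$$

Under (H2′), put $g=\alpha(H)^{-1}w$. Under (H2), put $g=\sum_k\chi_kE_kw/\|E_kw\|$, where the $\chi_k$ are independent chi variables with $\operatorname{tr}E_k$ degrees of freedom. If $E_kw=0$, use a uniform direction in the range of $E_k$. By Haar invariance, these directions are independent and uniform given the projections. In both cases $g\sim\mathcal N(0,I)$ is independent of $(E_k)$, and the choice of $\alpha_k$ gives
$$\limsup_d d^{-1}\mathbb E\|w-\Theta g\|^2\le4\varepsilon.\tag{4}$$
We run Algorithm 1 with $\tilde H$ and $\tilde G$ in place of $H$ and $G$.

**Step 3: the parameters.** The derivative of $\tilde\psi(y)+u_j/\tilde G(y)-v_jy$ tends to $+\infty$ as $y\downarrow-\min_k\tilde\lambda_k$, and to $-m_j^2$ as $y\to\infty$. Let $y_j$ be a zero of it.

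Consider the free model in which the $E_k$ have traces $\mu(I_k)$ and are free from the algebra $\mathcal D$ of bounded functions of the scalars in Step 1. By Lemma 6(c), we can choose $\kappa_j>0$ so that in this model
$$\tau(eT_jT_j^*)=\tau(e)\qquad\text{for all }e\in\mathcal D.\tag{5}$$
By Lemma 6(d), as $K\to\infty$ we have $\kappa_j\to1/m_j$, and $J_j=\sigma_jT_j$ converges to the element $J$ of that lemma. So we may fix $K$ such that
$$\tau\big[(J_j-\Theta)^*\tilde H(J_j-\Theta)\big]\le\tilde F(v_j,u_j)+\varepsilon.\tag{6}$$

**Step 4: transfer to finite dimension.** We need only one more property of the rotation. Put $E_k^\circ=E_k-\tau_d(E_k)I$.

**Lemma 1.** *For both rotations, with high probability all entries of all the $E_k^\circ$ are at most $d^{-1/2}\log d$ in absolute value.*

*Proof.* In the Haar case each entry is centered and 2-Lipschitz in $R$, so (K1) applies.

In the Hadamard case an entry of $E_k$ has the form $\sum_{a,b}\xi_a\xi_bE_{\pi(a)\pi(b)}x_ax'_b$. Here $E$ is a fixed projection, $\xi$ and $\pi$ are the random signs and permutation, and $x,x'$ are columns of the Hadamard matrix. Given $\pi$, the terms with $a\ne b$ form a centered quadratic form in $\xi$, with Frobenius norm at most $d^{-1/2}$ and operator norm at most $1/d$. The Hanson–Wright inequality applies to it. The terms with $a=b$ sum to $\tau_d(E)$ if $x=x'$. Otherwise they sum to the mean of a random half of the diagonal of $E$, minus $\tau_d(E)$, and Hoeffding's inequality applies.

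Each entry thus fails with probability at most $Ce^{-c\log^2d}$. A union bound finishes the proof. ∎

From now on we condition on projections with this property. The complementary event contributes $o(1)$ to the expected error, since $q$ is bounded and $\mathbb E\|w\|^4\le Cd^2$.

For a matrix $W$, let $\Psi(W)=d^{-1}\sum_{i,i'}W_{ii'}^4$. Then $\Psi^{1/4}$ is a norm, and $|\tau_d(W)|\le\Psi(W)^{1/4}$. Given a random array $V$ with rows $V_1,\dots,V_d\in\mathbb R^{N+1}$, a *reduced word* is a product
$$W=E^\circ_{k_0}D_1E^\circ_{k_1}\cdots D_nE^\circ_{k_n},\qquad D_r=\operatorname{diag}(\phi_r(V_i)),\quad n\ge0,$$
where each $\phi_r\in C_b^2$ has standard Gaussian mean zero. Call $V$ *decoupled* if the empirical law of its rows converges in probability to the standard Gaussian law, and $\mathbb E\Psi(W)\to0$ for every reduced word.

Let $\mathcal P$ be a polynomial in the $E_k$ and in diagonal $C_b^2$ functions of $V$. Centering its letters repeatedly gives $\mathcal P=D+\sum D'WD''$, with $D,D',D''$ diagonal and $W$ reduced. The same identity, with the limiting coefficients, holds in the free model. There $\tau(eD'WD'')=0$ for all $e\in\mathcal D$. For a decoupled array we therefore have two consequences, both in $L^1$:

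- **(D1)** $\tau_d(\mathcal P)\to\tau(\mathcal P)$.
- **(D2)** If $\tau(e\mathcal P)=\tau(e)$ for all $e\in\mathcal D$, then $\Psi(\mathcal P-I)\to0$.

**Lemma 2.** *The array $(\omega,\zeta_1,\dots,\zeta_N)$ produced by Algorithm 1 is decoupled.*

*Proof.* Let $g'_1,\dots,g'_N$ be further independent standard Gaussian vectors. We show by induction that $V^j=(\omega,\zeta_1,\dots,\zeta_j,g'_{j+1},\dots,g'_N)$ is decoupled.

The array $V^0$ has independent rows. Expand $\mathbb EW_{ii'}^4$ over its $4n$ inner indices. A term vanishes unless each index value occurs at least twice, so at most $Cd^{2n}$ terms remain. By Lemma 1, each is at most $C(d^{-1/2}\log d)^{4n+4}$. Hence $\mathbb E\Psi(W)\le Cd^{-1}(\log d)^{4n+4}\to0$.

Suppose that $V^{j-1}$ is decoupled. By (5) and (D2), $\mathbb E\Psi(T_jT_j^\top-I)\to0$. Fix $\eta>0$. Call an index *bad* if its row of $T_jT_j^\top-I$ has an entry of absolute value above $\eta$. The expected number of bad indices is $o(d)$.

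Condition on the columns shared by $V^{j-1}$ and $V^j$. These determine $T_j$. The remaining column $x$ is centered Gaussian, with covariance $I$ in one array and $T_jT_j^\top$ in the other. Regard $\Psi(W)$ as a function of $x$. All subwords of $W$ have bounded operator norm, so changing $\ell$ coordinates of $x$ changes $\Psi(W)$ by at most $C\sqrt{\ell/d}$. We claim also that
$$\sum_{k,l}|\partial_k\partial_l\Psi(W)|\le C.\tag{7}$$
Indeed,
$$\partial_k\partial_l\Psi(W)=\frac{12}d\sum_{i,i'}W_{ii'}^2\,\partial_kW_{ii'}\,\partial_lW_{ii'}+\frac4d\sum_{i,i'}W_{ii'}^3\,\partial_k\partial_lW_{ii'}.$$
The derivative $\partial_kW_{ii'}$ is a sum of boundedly many terms $A_{ik}A'_{ki'}$ with $\|A\|,\|A'\|\le C$. So $\sum_k|\partial_kW_{ii'}|\le C$, and the first part contributes at most $C\|W\|_F^2/d\le C$. Likewise, $\partial_k\partial_lW_{ii'}$ is a sum of terms $A_{ik}A''_{kl}A'_{li'}$. With $W^{(3)}=(W_{ii'}^3)$, each contributes at most $4d^{-1}\|A^\top W^{(3)}A'^\top\|_F\|A''\|_F\le C$. This proves (7).

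Set the bad coordinates of $x$ to zero and apply (K6) to the others. The values of $\mathbb E\Psi(W)$ for the two arrays then differ by at most $C\eta+o(1)$, and $\eta$ is arbitrary. The same argument applies to $d^{-1}\sum_i\phi(V_i)$ and to its square, for $\phi\in C_b^2$. This gives convergence of the empirical law. ∎

**Step 5: the error.** With $J_j=\operatorname{diag}(\sigma_j)T_j$, we have $x-\Theta g=N^{-1/2}\sum_j(J_j-\Theta)g_j$. The summands are martingale differences, so
$$d^{-1}\mathbb E(x-\Theta g)^\top\tilde H(x-\Theta g)=\frac1N\sum_j\mathbb E\,\tau_d\big[(J_j-\Theta)^\top\tilde H(J_j-\Theta)\big].$$
By (D1), (6), (3) and (2), the limit is at most $\mathcal E^*(s)+C\varepsilon$.

The empirical law of $x$ converges to the law of $Y$, and the coordinates of $x$ have bounded fourth moments. Hence $\limsup d^{-1}\mathbb E\|q-x\|^2\le\varepsilon$. Together with (4) and $H\preceq\tilde H$, the triangle inequality gives $\limsup\mathbb E\mathcal L(q)\le\mathcal E^*(s)+C\sqrt\varepsilon$. The algorithm uses $O(NK)$ matrix–vector products.

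**Step 6: stability.** Under (H2′), $x$ is an odd function of the weights and seeds, because the $f_j$ are even. It is built from boundedly many Lipschitz maps and products $b\odot z$. In each product, $b$ has bounded entries and $z$ is conditionally centered Gaussian with bounded covariance.

Clip the entries of each such $z$ at $\pm\ell$. The resulting map is odd and $\ell^{O(1)}$-Lipschitz. Inserting the clippings from last to first shows that it differs from $x$ by at most $\ell^{O(1)}e^{-c\ell^2}\sqrt d$ in $L^2$. Since $Y$ has no atoms, $\Pi_s$ can also be replaced by an odd Lipschitz map into $[-Ms,Ms]$, with arbitrarily small error. So the algorithm is stable. ∎

### A.3 Proof of Theorem 2

Let $\Theta=\alpha(H)$, so that $w=\Theta g$ with $g$ standard Gaussian and independent of $H$. For $d\times d$ matrices $J$ and $\Gamma\succeq JJ^\top$, define
$$\mathcal C(J,\Gamma)=\tau_d\big[H(\Gamma-J\Theta-\Theta J^\top+\Theta^2)\big].$$
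This is the error rate of an increment with covariance $\Gamma$ and cross-covariance $J$ with the increment of $g$. We bound it below using diagonal Lagrange multipliers.

Put $p(y)=(1/G)'(y)-1$. It is nonnegative and tends to zero as $y\to\infty$. Fix an integer $K$, and take means and variances of vectors in $\mathbb R^K$ over a uniform index. Call $(y,b)$ *admissible* if $y>-\lambda_-$, the vector $b\in(0,\infty)^K$ has mean one, and $p(y)\operatorname{Var}b<1$. For such a pair, set
$$D_k=y+\frac{1/b_k-1}{G(y)}.$$
Fix integers $d_k\in\{\lfloor d/K\rfloor,\lceil d/K\rceil\}$ with sum $d$. An *arrangement* is a diagonal matrix $D$ in which $D_k$ occupies $d_k$ positions.

**Lemma 3.** *Fix an admissible pair and $\delta>0$. There is $C$ such that, with high probability, for all arrangements $D$ and all $J$ and $\Gamma\succeq JJ^\top$,*
$$\mathcal C(J,\Gamma)\ge\psi(y)-\tau_d[(D+2\delta)\Gamma]-\delta-C\|\Gamma\|_F/d.$$

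*Proof.* First fix one arrangement. We show that $H+D\succeq-\delta I$ with high probability.

Following Collins and Male (2014), give $H$ the ordered eigenvectors of a GOE matrix $\Omega$. Let $\mathsf S$ be the semicircle distribution function. Let $\mathsf q$ be the quantile function of $\mu$, extended by $\lambda_-$ on $(-\infty,0]$. The function
$$f_\eta(x)=\frac1\eta\int_{\mathsf S(x)-2\eta}^{\mathsf S(x)-\eta}\mathsf q(t)\,dt-\eta$$
is continuous, and (H1) gives $f_\eta(\Omega)\preceq H$ with high probability. The limiting law $\mu_\eta$ of $f_\eta(\Omega)$ is supported in $[\lambda_--\eta,\infty)$ and tends to $\mu$ as $\eta\to0$. For small $\eta$, the pair $(y,b)$ is thus admissible for $\mu_\eta$, and the corresponding multipliers are within $\delta/2$ of the $D_k$. Lemma 6(a) and (K3) now give the claim.

Put $A=H+D+2\delta I$ and $A'=\max(A,\delta)$, defined by functional calculus. Consider
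$$\Phi_1=\|A'-A\|_F,\qquad \Phi_2=\tau_d[H^2\Theta^2A'^{-1}].$$
The function $\Phi_1$ is $C$-Lipschitz in $R$ and, for large $d$, has median zero. The function $\Phi_2$ is $Cd^{-1/2}$-Lipschitz. By (K2) and Lemma 6(a,b), it converges in probability to a limit that is at most $\int\lambda^2(\lambda+y)^{-1}d\nu$.

The laws of $\Phi_1$ and $\Phi_2$ do not depend on the arrangement, and there are at most $K^d$ arrangements. By (K1) and a union bound, with high probability every arrangement satisfies
$$\Phi_1\le C,\qquad \Phi_2\le\int\frac{\lambda^2}{\lambda+y}\,d\nu+\frac\delta2.$$
On this event $\tau_d(A\Gamma)\ge\tau_d(J^\top A'J)-C\|\Gamma\|_F/d$. Completing the square gives
$$\tau_d(J^\top A'J)-2\tau_d(J^\top H\Theta)\ge-\Phi_2.$$
Since $\tau_d(H\Theta^2)\to\int\lambda\,d\nu$, the lemma follows. ∎

**Lemma 4.** *For every $\varepsilon>0$ there is $C$ such that the following holds with high probability. For all $J$ and $\Gamma\succeq JJ^\top$, with $v=\tau_d(\Gamma)$ and $m=d^{-1}\sum_i\sqrt{\Gamma_{ii}}$,*
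$$\mathcal C(J,\Gamma)\ge F(v,v-m^2)-\varepsilon(1+v)-C\|\Gamma\|_F/d.$$

*Proof.* Sort the $\Gamma_{ii}$ in decreasing order and cut the list into blocks of sizes $d_k$. Let $x_k^2$ be $K/d$ times the sum over block $k$, with $x_k\ge0$. Then $\operatorname{mean}(x^2)=v$ and $x_1\le\sqrt{Kv}$. For $k\ge2$, $x_k$ is at most $1+o(1)$ times the average of $\sqrt{\Gamma_{ii}}$ over block $k-1$. Hence
$$\bar m:=\operatorname{mean}(x)\le(1+o(1))m+\sqrt{v/K},$$
and $\operatorname{Var}x\ge v-m^2-3v/\sqrt K$ for large $d$. By Lemma 5 we can fix $K$ so that
$$F(v,\operatorname{Var}x)\ge F(v,v-m^2)-\tfrac\varepsilon3(1+v).$$

We next find finitely many admissible pairs such that, for every $x\in[0,\infty)^K$, one of them satisfies
$$\psi(y)-\operatorname{mean}(D_kx_k^2)\ge F(v,\operatorname{Var}x)-\tfrac\varepsilon3(1+v).\tag{8}$$
We use the homogeneous extension $F(t;v,u)$ of Lemma 5 on the compact set of $(t,x)$ with $t\ge0$ and $t+v=1$. By continuity, it suffices to find at each point of this set a pair for which $t\psi(y)-\operatorname{mean}(D_kx_k^2)$ exceeds $F(t;v,u)-\varepsilon/3$, where $u=\operatorname{Var}x$.

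If $x=0$, take $b\equiv1$ and a near-optimal $y$. Otherwise $\bar m>0$. Start from a near-maximizer $y$ of $t\psi+u/G-vy$. The derivative of this function is $t\psi'+pu-\bar m^2$, and $\psi'\ge0$. So we may increase $y$, without decreasing the value, until $p(y)u\le\bar m^2$. Then $b=(x+\eta)/(\bar m+\eta)$ gives an admissible pair for every $\eta>0$, and
$$\operatorname{mean}(D_kx_k^2)\le vy-\frac u{G(y)}+\frac{\eta\bar m}{G(y)}.$$
Taking $\eta$ small proves (8).

Finally, apply Lemma 3 with $\delta=\varepsilon/6$ to each of the finitely many pairs, using the arrangement given by the blocks. ∎

*Proof of Theorem 2.* Let $f$ be as in Definition 1, and regard it as a function of $(g,\omega)$. Its Lipschitz constant $\Lambda$ is still $o(\sqrt{d/\log d})$. Condition on an $H$ for which Lemma 4 holds.

Let $\mathbf Z_t$ be a Brownian motion with $\mathbf Z_1=(g,\omega)$, and put $f_t(z)=\mathbb Ef(z+\mathbf Z_1-\mathbf Z_t)$. Since $f$ is centered, $f=\int_0^1\nabla f_t(\mathbf Z_t)\,d\mathbf Z_t$. Let $\Gamma_t=\nabla f_t\nabla f_t^\top$, and let $J_t$ consist of the columns of $\nabla f_t$ that correspond to $g$. Then $J_tJ_t^\top\preceq\Gamma_t\preceq\Lambda^2I$. Write $\hat v_t,\hat m_t$ for the statistics of $\Gamma_t$ in Lemma 4. Itô's isometry gives
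$$\mathbb E\mathcal L(f)=\int_0^1\mathbb E\,\mathcal C(J_t,\Gamma_t)\,dt,\qquad \int_0^1\mathbb E\hat v_t\,dt\le M^2s^2.$$
Since $\|\Gamma_t\|_F\le\Lambda\sqrt{d\hat v_t}$, Lemma 4 yields
$$\mathbb E\mathcal L(f)\ge\int_0^1\mathbb EF(\hat v_t,\hat v_t-\hat m_t^2)\,dt-\varepsilon(1+M^2s^2)-o(1).\tag{9}$$

We now show that $\hat m_t$ concentrates. Let $\xi=\mathbf Z_1-\mathbf Z_t$. Then $\nabla f_t(z)=(1-t)^{-1}\mathbb E[f(z+\xi)\xi^\top]$, so Bessel's inequality gives
$$\|\nabla f_t(z)-\nabla f_t(z')\|_F^2\le\frac{\mathbb E\|f(z+\xi)-f(z'+\xi)\|^2}{1-t}\le\frac{\Lambda^2\|z-z'\|^2}{1-t}.$$
The average row norm $\hat m_t$ is therefore $\Lambda/\sqrt{d(1-t)}$-Lipschitz in $\mathbf Z_t$. It is also at most $\Lambda$. By the Poincaré inequality,
$$\int_0^1\operatorname{Var}\hat m_t\,dt\le\Lambda^2\int_0^1\min\Big\{1,\frac1{d(1-t)}\Big\}dt=\frac{\Lambda^2(1+\log d)}d\to0.\tag{10}$$

Choose a uniform coordinate $i$ at time zero. The martingale $Y_t=f_t(\mathbf Z_t)_i$ has volatility $\sigma_t=\sqrt{(\Gamma_t)_{ii}}$. On an extended space it equals $\int\sigma\,dZ$ for a scalar Brownian motion, so $\sigma$ is a control. It satisfies
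$$\mathbb E\sigma_t^2=\mathbb E\hat v_t,\qquad \operatorname{Var}\sigma_t=\mathbb E(\hat v_t-\hat m_t^2)+\operatorname{Var}\hat m_t.$$
By convexity of $F$, Lemma 5(a) and (10), the integral in (9) is at least $\mathcal J(\sigma)-\varepsilon(1+M^2s^2)-o(1)$. By Lemma 5(b),
$$\mathcal J(\sigma)\ge\mathcal E^*(s)-s\,\mathbb E\operatorname{dist}(f_i,\mathcal A_s).$$

The $o(1)$ terms are uniform in $H$. Averaging over $H$ and letting $\varepsilon\to0$ gives $\liminf\mathbb E\mathcal L(f)\ge\mathcal E^*(s)-s\sqrt\delta$. Finally, $\limsup|\mathbb E\mathcal L(q)-\mathbb E\mathcal L(f)|\le C\sqrt\delta$, and $\delta$ is arbitrary. ∎

### A.4 Proof of Theorem 3

Put $U=L-I$ and $r=q-z$. Then $z=w+Ur$ and $q-w=Lr$. Since $H+\gamma I$ has bounded condition number, $\|L\|$ and $\|L^{-1}\|$ are bounded. In particular, $\mathbb E[\|r\|^2\mid H]\le Cd$.

**Diagonal blocks of $U$ are small.** Fix $\delta,\eta>0$ and an interval $S\subset[1,(1-\delta)d]$ of length at most $\eta d$. Let $R_i$ and $\ell_j$ denote the columns of $R$ and $RL$, so that $L_{ij}=\langle R_i,\ell_j\rangle$. Since $RL=(H_0+\gamma I)^{-1}RL^{-\top}\Delta^{-1}$, the vector $\ell_j$ is determined by $R_1,\dots,R_j$.

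For unit vectors $x,x'$ supported on $S$,
$$x^\top Ux'=\sum_ix_i\Big\langle R_i,\sum_{j<i}x'_j\ell_j\Big\rangle.$$
The inner sum has norm at most $\|L\|$. Given its predecessors, $R_i$ is a uniform unit vector in a space of dimension at least $\delta d$. The whole sum is therefore a martingale with sub-Gaussian variance proxy $C/(\delta d)$. A union bound over $\frac14$-nets shows that, with high probability,
$$\|U_{SS}\|\le C\sqrt{\eta/\delta}.\tag{11}$$

Let $C_0$ be the constant of Lemma 7. Using (11), cut the first $(1-\delta)d$ indices into *coarse* intervals with $\|U_{SS}\|\le1/(4C_0)$. Their number depends on $\delta$ but not on $d$. Subdivide them into boundedly many *fine* intervals of length at most $\eta d$. The remaining indices form one more fine interval.

**A stable comparison scheme.** Let $U'$ be $U$ with its fine diagonal blocks set to zero. Deleting diagonal blocks at most doubles the operator norm. Run the same recursion with $U'$, and call its output $q'$ and its residual $r'$.

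This scheme rounds a bounded number of blocks, each in parallel. Every rounded quantity is an independent standard Gaussian plus a function of earlier blocks. By induction over the blocks, replacing $\Pi_s$ by a sufficiently close odd Lipschitz function changes the output arbitrarily little in mean square per coordinate. So the scheme is stable, and Theorem 2 applies to it.

**Coupling.** Condition on $H$. Given the past, $r_i$ has the law $\pi_{(Ur)_i}$ of Lemma 7, and $r'_i$ has the law $\pi_{(U'r')_i}$. Couple these laws optimally at each step. This preserves the law of each residual vector, and hence of each error vector $Lr$ and $(I+U')r'$.

We have $Ur-U'r'=U'(r-r')+(U-U')r$. On a coarse interval $S$, Lemma 7 and (11) therefore give
$$\|(r-r')_S\|_{L^2}\le\tfrac12\|(r-r')_S\|_{L^2}+C\|(r-r')_{<S}\|_{L^2}+C\sqrt{\eta d/\delta}.$$
By induction over the coarse intervals, $r-r'$ has $L^2$ norm at most $C_\delta\sqrt{\eta d}$ on the first $(1-\delta)d$ indices. By triangularity, so does $Lr-(I+U')r'$. On the remaining indices both error vectors have $L^2$ norm at most $C\sqrt{\delta d}$, because the grid is bounded.

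The two expected errors thus differ by at most $C_\delta\sqrt\eta+C\sqrt\delta+o(1)$. Let $\eta\to0$ and then $\delta\to0$. ∎

### A.5 Proof of Proposition 1

Here $\nu=\mu$, so $\psi(y)=y-y^2G(y)$. We write $m=\sqrt{v-u}$ and $\mathcal E=\mathcal E^\infty(s)$. Let $\mathcal T$ be the set of the $2M$ jump points of $\Pi_s$, so that $\beta=s\sum_{\theta\in\mathcal T}\varphi(\theta)$.

**(i)** Put $x=1+y$. Jensen's inequality gives $G(y)\ge1/x$. So the expression in (1) is at most
$$1+v-\frac1x-m^2x-u\Big(x-\frac1{G(y)}\Big).\tag{12}$$
It follows that $F\le F_1:=1+v-2m$. If $\mu\ne\delta_1$, the last bracket in (12) is positive and nonincreasing in $y$. In that case $F<F_1$ whenever $0<u<v$.

Let $\sigma^0$ be the control with $Y_1=\Pi_s(Z_1)$. It has $\mathbb E\sigma_t^0=\beta$ and $\operatorname{Var}\sigma_t^0>0$ for $0<t<1$. Along it,
$$\int_0^1F_1\,dt=\int_0^1\mathbb E(\sigma_t^0-1)^2dt=\mathcal E.$$
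This proves the upper bound, and its strictness for $\mu\neq\delta_1$. The lower bound follows from Theorem 1 and $H\succeq(\lambda_--o(1))I$. It also gives equality for $\mu=\delta_1$.

**(ii)** *Upper bound.* Locally uniformly in $x>0$, we have $G=x^{-1}+\varepsilon^2x^{-3}+O(\varepsilon^3)$. The expression in (1) then equals
$$1+v-\frac1x-m^2x-\varepsilon^2\Big(\frac{(x-1)^2}{x^3}+\frac ux\Big)+O(\varepsilon^3).$$
For $m>0$, (12) shows that its maximizers tend to $x=1/m$. Hence $F=(1-m\varepsilon^2)F_1+o(\varepsilon^2)$. Fatou's lemma, applied to $(F_1-F)/\varepsilon^2\ge0$ along $\sigma^0$, gives $\mathcal E^*\le\mathcal E(1-\beta\varepsilon^2)+o(\varepsilon^2)$.

*Lower bound for every $q$.* Write $H=I+\varepsilon S$. Apply (K1) to $x^\top Sx$, with a union bound over supports and nets. With high probability,
$$\max_{|T|\le\delta d}\|S_{TT}\|\le C\sqrt{\delta\log(e/\delta)}.\tag{13}$$

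Let $e^0=\Pi_s(w)-w$, let $q$ minimize $\mathcal L$, and put $a=q-\Pi_s(w)$. Comparison with RTN gives $\|e^0+a\|^2-\|e^0\|^2\le C\varepsilon d$ with high probability. Each nonzero $a_i$ adds at least $2s\operatorname{dist}(w_i,\mathcal T)$ to the left side, so $a$ has at most $C\sqrt\varepsilon\,d$ nonzero entries. By (13), with $\xi=Se^0$,
$$d\,\mathcal L(q)\ge e^{0\top}He^0+\sum_i\min_{a_i}\big[2a_i(e_i^0+\varepsilon\xi_i)+(1-o(\varepsilon))a_i^2\big].$$

Given $w$, the law of $\xi$ is invariant under rotations fixing $e^0$. Also $\|\xi\|^2/d\to\mathcal E$ and $\langle\xi,e^0\rangle/d\to0$. So $\xi$ can be coupled to within $o(\sqrt d)$ of an $\mathcal N(0,\mathcal EI)$ vector independent of $w$.

If $w_i$ is at distance $t$ from a threshold $\theta$, crossing it gives the bracket the value $2st\pm2s\varepsilon\xi_i-o(\varepsilon)$. The sign depends on the side of $\theta$. Integrating the negative part over both sides gives $-s\varphi(\theta)\varepsilon^2\mathcal E+o(\varepsilon^2)$. Any other move helps only if $|\xi_i|\ge c/\varepsilon$, which contributes $o(\varepsilon^2)$. Summing over $\theta$,
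$$\liminf_d\mathbb E\min_q\mathcal L(q)\ge\mathcal E(1-\beta\varepsilon^2)-o(\varepsilon^2).$$
Theorem 1 gives $\limsup_d\mathbb E\min_q\mathcal L(q)\le\mathcal E^*$, so both expansions follow.

*GPTQ.* Put $e=q-w$ and $n^i=-H_{\ge i,\ge i}^{-1}H_{\ge i,<i}\,e_{<i}$, and let $h_i$ be the first entry of $n^i$. Let $i_0=\lfloor(1-\varepsilon)d\rfloor$ and $T=\{i>i_0\}$. Successive completion of squares gives
$$e^\top He=\sum_{i\le i_0}p_i(e_i-h_i)^2+(e_T-n^{i_0+1})^\top H_{TT}(e_T-n^{i_0+1}).\tag{14}$$
The pivots satisfy $p_i=1+O(\varepsilon)$, and (13) gives $\|H_{TT}-I\|=o(\varepsilon)$. Hence
$$\sum_{i\le i_0}(p_i-1)\ge\log\frac{\det H}{\det H_{TT}}=-\tfrac12\varepsilon^2d+o(\varepsilon^2)d.$$

The function $\phi(h)=\mathbb E\operatorname{dist}(Z+h,\mathcal A_s)^2$ is even. It has $\phi''(0)=2(1-\beta)$ and bounded second and fourth derivatives. Since $w_i$ is independent of $(H,e_{<i})$,
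$$\mathbb E[(e_i-h_i)^2\mid H,e_{<i}]\ge\phi(h_i)\ge\mathcal E+(1-\beta)h_i^2-Ch_i^4.$$

Given $w$, the vector $e_{<i}$ depends only on the first $i-1$ columns of $R$. So $n^i$ has a uniform direction in dimension $d-i+1$, and $\|n^i\|\le C\varepsilon\|e\|$. This gives $\sum_{i\le i_0}\mathbb Eh_i^4\le C\varepsilon^3d$. The shift $z_i-w_i$ used by GPTQ has the same form, with $H+\gamma I$ in place of $H$. Hence $\mathbb P(e_i\ne e_i^0)\le C\varepsilon\sqrt{d/(d-i+1)}$, and $\mathbb E\|e-e^0\|^2\le C\varepsilon d$. It follows that
$$\sum_{i\le i_0}\mathbb Eh_i^2=(1+O(\varepsilon))\,\varepsilon^2\sum_{i\le i_0}\frac{\mathbb E\|S_{\ge i,<i}\,e_{<i}\|^2}{d-i+1}=\tfrac12\varepsilon^2\mathcal Ed+o(\varepsilon^2)d.$$
Indeed, with $e^0$ in place of $e$ the $i$th fraction is $\mathcal E(i-1)\mathbb ES_{12}^2$, and $d\,\mathbb ES_{12}^2\to1$. With $e-e^0$ in place of $e$, the fractions sum to $O(\varepsilon\log(1/\varepsilon))d$.

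The same estimates give $\mathbb E\|n^{i_0+1}\|^2\le C\varepsilon^3d$. Using $\phi(h)\ge\mathcal E-Ch^2$, the last term of (14) has mean at least $|T|\mathcal E-o(\varepsilon^2)d$. Altogether,
$$\liminf_d\mathbb E\mathcal L(q)\ge\mathcal E-\tfrac12\varepsilon^2\mathcal E+\tfrac12(1-\beta)\varepsilon^2\mathcal E-o(\varepsilon^2),$$
which is the claim.

**(iii)** Substituting $z=\rho y$ in (1) gives
$$F=\sup_{z>0}\Big\{\frac z{1+z}+\frac{uz}{1-\rho+z}-\frac{m^2z}\rho\Big\}.$$
Since $\sup_{z>0}\{az/(1+z)-bz\}=(\sqrt a-\sqrt b)_+^2$, we obtain
$$\big(\sqrt{1+v}-2m/\sqrt\rho\big)_+^2\le F\le\big(1+2v-m^2/\rho\big)_+.\tag{15}$$

*Upper bound.* Take $Y_1=\Pi_s(MsZ_1)$, whose control is
$$\sigma_t=\frac s{\sqrt{1-t}}\sum_{\theta\in\mathcal T}\varphi\Big(\frac{Z_t-\theta/(Ms)}{\sqrt{1-t}}\Big)\le Ms+\frac s{\sqrt{1-t}}.$$
Its mean is a constant $m\ge2\varphi(1)Ms\ge0.48Ms$, and $\mathbb E\sigma_t^2\le m(Ms+s/\sqrt{1-t})$. If $Ms\ge5\sqrt\rho$ and $\rho\le1/20$, then $1+2mMs\le m^2/(2\rho)$. By (15),
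$$\mathcal J(\sigma)\le\int_0^\infty\Big(\frac{2ms}{\sqrt t}-\frac{m^2}{2\rho}\Big)_+dt=8\rho s^2.$$

*Lower bounds.* Take any control ending in $\mathcal A_s$, and a time $t$. Put $V=\mathbb E(Y_1-Y_t)^2$ and $b^2=\int_t^1(\mathbb E\sigma_r)^2dr$, so that $b^2\le V$. By (15) and Minkowski's inequality,
$$\sqrt{\mathcal J(\sigma)}\ge\sqrt{1-t+V}-2b/\sqrt\rho.\tag{16}$$
With $t=0$ and $b\le Ms\le\sqrt\rho/4$, this gives $\mathcal J(\sigma)\ge1/4$.

In general, $b=\mathbb E[(Y_1-Y_t)\xi]$ for the standard Gaussian $\xi=b^{-1}\int_t^1\mathbb E\sigma_r\,dZ_r$, unless $b=0$. Let $Y_1'$ be a conditionally independent copy of $Y_1$ given the past at time $t$. Since both lie on the grid,
$$\mathbb E|Y_1-Y_t|\le\mathbb E|Y_1-Y_1'|\le\mathbb E(Y_1-Y_1')^2/s=2V/s.$$
Truncating $\xi$ at $\ell$ gives $b\le2\ell V/s+\sqrt V e^{-\ell^2/4}$. Choose $\ell^2=2\log(64/\rho)$ and $V_0=\rho s^2/(256\ell^2)$. If $V\le V_0$, then $b\le\sqrt{\rho V}/4$, and (16) gives $\mathcal J(\sigma)\ge(1-t+V)/4$. Choose $t$ with $V=V_0$, or $t=0$ if there is none. Then $\mathcal J(\sigma)\ge\min(1,V_0)/4$.

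*GPTQ.* By (H1), we may evaluate the error with $E/\rho$ in place of $H$, where $E$ is a uniformly random projection of rank $k\sim\rho d$. Gram–Schmidt gives $e^\top Ee=\sum_ip_i(e_i-h_i)^2$. Here $h_i$ depends only on $E$ and $e_{<i}$, and $p_i$ is the squared distance from column $i$ of $E$ to the span of the later columns.

For $j=d-i<k$, the vectors in the range of $E$ that vanish on the last $j$ coordinates form a uniform subspace of $\mathbb R^i$ of dimension $k-j$. The pivot $p_i$ is the squared projection of the $i$th basis vector onto it. So $\mathbb Ep_i=(k-j)/(d-j)$ and $\sum_i\mathbb Ep_i\ge k^2/(2d)$.

The Gaussian rate–distortion bound gives $\phi(h)\ge(2M+1)^{-2}$ for every $h$. Hence
$$\liminf_d\mathbb E\mathcal L(q)\ge\frac\rho{2(2M+1)^2}\ge\frac\rho{18M^2}.\qquad∎$$

### A.6 Technical Lemmas

The first lemma collects the properties of the running cost. For $t\ge0$, let $F(t;v,u)$ be (1) with $t\psi$ in place of $\psi$.

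**Lemma 5.**

*(a) On the cone $\{t\ge0,\ 0\le u\le v\}$, the function $F$ is continuous, convex, positively homogeneous and nondecreasing in $u$. It satisfies $0\le F\le Ct+v$. For every $\varepsilon>0$,*
$$|F(v,u)-F(v,u')|\le\varepsilon(1+v)+C_\varepsilon|u-u'|.$$
*The functional $\mathcal J$ is continuous in $L^2(dt\otimes\mathbb P)$.*

*(b) If a control has $|Y_1|\le Ms$ a.s., then $\mathcal E^*(s)\le\mathcal J(\sigma)+s\,\mathbb E\operatorname{dist}(Y_1,\mathcal A_s)$.*

*Proof.* (a) The function $F$ is a supremum of linear functions that increase in $u$. Letting $y\downarrow0$ gives $F\ge0$. The upper bound follows from $\psi\le\int\lambda\,d\nu$, $1/G(y)\le1+y$ and $y>-1$. Continuity follows from (K5). Uniform continuity on $\{t+v=1\}$ and homogeneity give the displayed estimate. Continuity and linear growth give the claim about $\mathcal J$.

(b) Speed up the control so that it ends at time $1-\eta$. Its cost becomes $\int_0^1F(1-\eta;\mathbb E\sigma_t^2,\operatorname{Var}\sigma_t)\,dt$, which tends to $\mathcal J(\sigma)$ as $\eta\to0$. Then move to one of the two neighboring grid points, according to whether the last Brownian increment exceeds the threshold that preserves the mean. This is a nondecreasing function of the increment, so its integrand is nonnegative. Its variance is at most $s\operatorname{dist}(Y_1,\mathcal A_s)$. By (a), the added cost is at most $C\eta+s\,\mathbb E\operatorname{dist}(Y_1,\mathcal A_s)$. ∎

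The next lemma solves one step of the problem in the free model.

**Lemma 6.** *Let $h$ be self-adjoint with any compactly supported law $\mu$, and free from a commutative algebra $\mathcal D$. Let $b\in\mathcal D$ be positive and invertible with $\tau(b)=1$, and let $y>-\min\operatorname{supp}\mu$. Put*
$$P=\frac{(h+y)^{-1}}{G(y)}-1,\qquad Q=b-1,\qquad D=y+\frac{b^{-1}-1}{G(y)},\qquad \chi=\tau(P^2)\tau(Q^2).$$
*Then $\tau(P^2)=(1/G)'(y)-1$. If $\chi<1$, then (a)–(c) hold for every bounded real function $a$ of $h$.*

*(a) $h+D$ is positive and invertible, and $(h+D)^{-1}=b\sum_{k\ge0}(PQ)^k(h+y)^{-1}$.*

*(b) $\tau[(h+D)^{-1}a]=\tau[(h+y)^{-1}a]$.*

*(c) For $e\in\mathcal D$, $\tau[e(PQ)^ka^2(QP)^l]=\tau(e)\tau(a^2)\chi^k\mathbf 1_{k=l}$.*

*(d) Let $b=\sigma/m$, where $\sigma$ has mean $m$, second moment $v$ and variance $u$. Let $\Theta=\alpha(h)$ for a bounded $\alpha$ with $h\Theta\neq0$, and let $\nu=\alpha^2\mu$. Suppose $y$ is a critical point of $\psi+u/G-vy$. Then $\chi<1$, and $J=(h+D)^{-1}h\Theta$ satisfies*
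$$\tau(eJJ^*)=\tau(e\sigma^2)\ \ (e\in\mathcal D),\qquad \tau[(J-\Theta)^*h(J-\Theta)]=\psi(y)+\frac u{G(y)}-vy.$$

*Proof.* The formula for $\tau(P^2)$ follows by differentiating $G$.

(a) Expanding both sides verifies Haagerup's factorization
$$h+D=(h+y)(1-PQ)\,b^{-1}.$$
By (K4), the Neumann series of $PQ$ converges in norm. The same is true with $1+tQ$ in place of $b$, for $0\le t\le1$. This gives a continuous path of invertible self-adjoint elements from the positive element $h+y$ to $h+D$. So $h+D$ is positive.

For (b) and (c), call an alternating product of centered letters *reduced* if it starts and ends with a function of $h$. By freeness, $\tau(eWe')=0$ for every reduced $W$ and all $e,e'\in\mathcal D$.

(b) Put $a'=(h+y)^{-1}a$. For $k\ge1$, centering $a'$ writes $(PQ)^ka'$ as a reduced word plus a multiple of a reduced word times $Q$. So only the term $k=0$ in (a) contributes, and $\tau(ba')=\tau(a')$.

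(c) Centering $a^2$ replaces it by $\tau(a^2)$, up to a reduced word. If $k,l\ge1$, we next center the middle factor $Q^2$ and then $P^2$. This produces a factor $\chi$ and lowers both $k$ and $l$ by one. If exactly one of $k,l$ is zero, the trace vanishes as in (b).

(d) Put $a=(h+y)^{-1}h\Theta$, so that $\psi'(y)=\tau(a^2)>0$. Since $\tau(Q^2)=u/m^2$, the critical point equation reads $\tau(a^2)=m^2(1-\chi)$. Thus $\chi<1$. Parts (a) and (c) give $\tau(eJJ^*)=m^2\tau(eb^2)=\tau(e\sigma^2)$. Using $(h+D)J=h\Theta$ and then (b),
$$\tau[(J-\Theta)^*h(J-\Theta)]=\tau(h\Theta^2)-\tau[(h+D)^{-1}h^2\Theta^2]-\tau(D\sigma^2)=\psi(y)-\tau(D\sigma^2).$$
Finally, $\tau(D\sigma^2)=vy-u/G(y)$. ∎

The rounding error is a discontinuous function of its input. Its law nevertheless moves in a Lipschitz way under a shift.

**Lemma 7.** *Let $\pi_h$ be the law of $\Pi_s(h+Z)-(h+Z)$. There is $C_0=C_0(s,M)$ such that the quadratic Wasserstein distance satisfies $W_2(\pi_h,\pi_{h'})\le C_0|h-h'|$.*

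*Proof.* Let $\mathsf F_h$ and $\mathsf p_h>0$ be the distribution function and density of $h+Z-\Pi_s(h+Z)$. Summing over the cells of $\Pi_s$ gives
$$\partial_h\mathsf F_h(x)=-\mathsf p_h(x)+j_h\mathbf 1_{|x|<s/2},\qquad j_h=\sum_{\theta\in\mathcal T}\varphi(\theta-h).$$
The $h$-derivative of the quantile function therefore has $L^2$ norm
$$\Big(\int\frac{(\partial_h\mathsf F_h)^2}{\mathsf p_h}\Big)^{1/2}\le1+\Big(\int_{-s/2}^{s/2}\frac{j_h^2}{\mathsf p_h}\Big)^{1/2}.$$
This is bounded for $h$ in compact sets. For $h\ge(M+1)s$ and $|x|<s/2$, we have $\mathsf p_h(x)\ge\varphi(Ms+x-h)\ge j_h/(2M)$. The last integral is then at most $2Msj_h\le C$. Negative $h$ is symmetric. Integrating in $h$ proves the lemma. ∎
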